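\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsfonts,amsthm}
\usepackage{indentfirst}
\usepackage{natbib}
\bibpunct[, ]{(}{)}{,}{a}{}{,}

\def\R{{\mathbb{R}}}
\DeclareMathOperator{\Tr}{Tr}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corol}{Corollary}

\begin{document}

\title{A counting proof of convergence for batch mode active learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When labels are costly, a batch of units can be chosen by optimizing a design criterion over bounded weights. Zheng, Tian and Wang (2023) gave an algorithm for this problem, and their main theorem is its global convergence under every $\Phi_p$ criterion with $0\leq p<\infty$. In this paper, we prove that theorem by counting: each iterate minimizes the criterion on a face of a polytope, and no face can recur before the optimum is reached. The proof has three features: $(i)$ it needs no second derivative, Taylor expansion or step size; $(ii)$ it is self-contained, the required convexity being derived in a few lines; $(iii)$ it gives a stronger conclusion, namely that the optimum is attained after finitely many iterations.
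\end{abstract}

\section{Introduction}\label{intro}

Suppose the covariates $x_1,\ldots,x_N$ of a pool of units are known, while the budget covers the responses of only $n$ of them. \citet{zheng2023}, abbreviated as ZTW below, select the batch by solving a continuous design problem with weights capped at $\epsilon=1/n$ and keeping the $n$ heaviest units. The guarantee behind their method is their Theorem 5, which says that their Algorithm 2 converges to the optimal value of the continuous problem. Our aim is a simpler proof of that theorem.

The setting is as follows. Unit $i$ carries a nonnegative definite information matrix $M_{x_i}$, of any rank, for a parameter $\theta\in\R^k$. The target is $g(\theta)\in\R^q$, with Jacobian $G=\partial g(\theta)/\partial\theta^T$ of rank $q$. For any cap $\epsilon\geq 1/N$, write $M(w)=\sum_{i=1}^Nw_iM_{x_i}$ and
\[
\Omega_\epsilon=\Big\{w\in[0,\epsilon]^N:\sum_{i=1}^Nw_i=1\Big\},\qquad
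\Omega_\epsilon^+=\{w\in\Omega_\epsilon:M(w)>0\}.
\]
Both sets are convex, and their elements are called measures. A measure $w\in\Omega_\epsilon^+$ has covariance matrix $\Sigma_g(w)=GM(w)^{-1}G^T$, and it is scored by the criterion of \citet{kiefer1974},
\[
f(w)=\Phi_p(\Sigma_g(w))=
\begin{cases}
\left(q^{-1}\Tr[\Sigma_g(w)^p]\right)^{1/p},&0<p<\infty,\\
|\Sigma_g(w)|^{1/q},&p=0.
\end{cases}
\]
With $f=\infty$ outside $\Omega_\epsilon^+$, the continuous problem is
\begin{equation}\label{eqn:problem}
\min_{w\in\Omega_\epsilon}f(w).
\end{equation}
Neither the rank condition on $G$ nor the exclusion of singular measures is essential, as we verify after the proof.

Section \ref{sec:lit} discusses earlier arguments and the origin of ours. Section \ref{sec:geo} describes the faces of $\Omega_\epsilon$. Section \ref{sec:phi} recalls the algorithm and proves the theorem. Section \ref{sec:example} illustrates two difficulties that the proof avoids.

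\section{Literature review}\label{sec:lit}

ZTW argue by sufficient decrease, in the tradition of \citet{frank1956}. They assume an optimality gap $\Delta>0$ and take a bound $K$ on the second derivative of $f$ along the search directions, uniform over all iterations. A Taylor expansion with step size $\Delta/K$ then yields a gain of $\Delta^2/(2K)$ per iteration. For both the convexity of $f$ and the existence of $K$, they refer to the arguments of \citet{yang2013}. More recently, \citet[Theorem 3]{yang2026} proved the convergence of a related algorithm, under an added assumption that limits the growth of the criterion when weight is moved between two units.

Finite termination by counting subproblems is a classical idea in mathematical programming. It underlies the nearest point algorithm of \citet{wolfe1976} and the simplicial decomposition of \citet{hohenbalken1975,hohenbalken1977}. Simplicial decomposition was applied to designs with bounded weights by \citet{ucinski2007} and \citet{herzog2020}. The closest argument we know in the design literature is that of \citet[Theorem 3]{ahipasaoglu2025}, who show that a column generation method for D-optimality stops because only finitely many supports are available.

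The convexity we need is also classical; see \citet[Chapters 3, 5 and 6]{pukelsheim1993}. Our derivation joins two standard devices in one formula. They are the Gauss--Markov representation of an information matrix as a minimum, and the use of Peierls' inequality to prove the convexity of trace functions \citep[Section 2]{carlen2010}.

To summarize, the tools are known. Our contribution is the observation that the algorithm of ZTW, without modification, is subject to the counting argument. This removes the constant $K$ and every estimate that depends on it. None of the results cited above is used as a step in the proof.

\section{The geometry of the update}\label{sec:geo}

For disjoint subsets $T_1,T_2$ of $\{1,\ldots,N\}$, consider the face
\[
F(T_1,T_2)=\{w\in\Omega_\epsilon:\ w_i=\epsilon\text{ for }i\in T_1,\ \ w_i=0\text{ for }i\in T_2\}
\]
of the polytope $\Omega_\epsilon$. In sampling terms, the units in $T_1$ are accepted, those in $T_2$ are rejected, and the others are undecided. Every unit is in one of these three states, so there are at most $3^N$ faces.

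Given two measures $w$ and $\tilde w$, let $F[w,\tilde w]$ be the face with
\[
T_1=\{i:w_i=\tilde w_i=\epsilon\},\qquad T_2=\{i:w_i=\tilde w_i=0\}.
\]
It contains the segment from $w$ to $\tilde w$. Each update of ZTW minimizes $f$ over such a face. Hence, although the weights are continuous, the criterion value after an update belongs to a fixed list of at most $3^N$ numbers. It therefore suffices to show that a nonoptimal iterate is improved, however slightly.

\section{Convergence under the $\Phi_p$ criterion}\label{sec:phi}

For $w\in\Omega_\epsilon^+$ and $w'\in\Omega_\epsilon$, the measure $(1-\alpha)w+\alpha w'$ lies in $\Omega_\epsilon^+$ for $0\leq\alpha<1$. Denote the directional derivative of the smooth function $f$ by
\[
\eta(w',w)=\lim_{\alpha\downarrow0}\frac{f((1-\alpha)w+\alpha w')-f(w)}{\alpha}.
\]
The following lemma is all that we need to know about the criterion.

\begin{lemma}\label{lemma1}
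Let $\Psi=qf^p$ if $p>0$, and $\Psi=q\log f$ if $p=0$. Then $\Psi$ is convex on $\Omega_\epsilon^+$. Consequently, if $w,w'\in\Omega_\epsilon^+$ and $f(w')<f(w)$, then $\eta(w',w)<0$.
\end{lemma}

\begin{proof}
Write $M=M(w)$ and $C=\Sigma_g(w)^{-1}$. Then $\Psi(w)=\Tr h(C)$, where $h(s)=s^{-p}$ if $p>0$ and $h(s)=-\log s$ if $p=0$. In both cases $h$ is convex and decreasing on $(0,\infty)$. We claim that
\begin{equation}\label{eqn:max}
\Psi(w)=\max\sum_{j=1}^qh\big(a_j^TM(w)a_j\big),
\end{equation}
the maximum being over all $a_1,\ldots,a_q\in\R^k$ for which the vectors $u_j=Ga_j$ are orthonormal.

The symmetric matrix $M^{-1/2}G^TCGM^{-1/2}$ equals its square, so it is at most $I$, and thus $G^TCG\leq M$. This gives the first inequality in
\[
h(a_j^TMa_j)\leq h(u_j^TCu_j)\leq u_j^Th(C)u_j,
\]
and the second is Jensen's inequality in an eigenbasis of $C$. The right sides add up to $\Psi(w)$. Both inequalities are equalities when the $u_j$ are orthonormal eigenvectors of $C$ and $a_j=M^{-1}G^TCu_j$, since then $Ga_j=u_j$ and $a_j^TMa_j=u_j^TCu_j$. This proves (\ref{eqn:max}).

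Since $M(w)$ is linear in $w$, (\ref{eqn:max}) exhibits $\Psi$ as a maximum of convex functions, so $\Psi$ is convex. If $f(w')<f(w)$, the derivative of $\Psi$ at $w$ towards $w'$ is therefore at most $\Psi(w')-\Psi(w)<0$. By the chain rule, $\eta(w',w)$ is a positive multiple of this derivative.
\end{proof}

In the terminology of ZTW, a minimizer of $\eta(\cdot,w)$ over $\Omega_\epsilon$ is a {\it steepest gradient} (SG) measure of $w$, and a minimizer over $\Omega_\epsilon^+$ is a {\it positive steepest gradient} (PSG) measure. Their theorem uses PSG measures, while they recommend SG measures in practice. We allow either, with ties broken arbitrarily.

\begin{center}
\fbox{\parbox{0.94\textwidth}{
{\bf The iteration of ZTW} (their Algorithm 2)

{\bf Step 1:} Start from any $w^0\in\Omega_\epsilon^+$.

{\bf Step 2:} For $t=0,1,\ldots$, take a PSG or SG measure $\tilde w^t$ of $w^t$, and let $w^{t+1}$ be a minimizer of $f$ on the face $F[w^t,\tilde w^t]$.
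}}
\end{center}

As in ZTW, the theorem concerns a sequence generated by repeating Step 2, so the minimizers named in that step are understood to exist.

\begin{theorem}\label{thm:conv}
Let $0\leq p<\infty$ and let $w^0,w^1,\ldots$ be generated as above. Then $w^t$ solves (\ref{eqn:problem}) for every $t\geq3^N$. In particular, for any solution $\hat w$ of (\ref{eqn:problem}),
\[
\lim_{t\rightarrow\infty}\Phi_p(\Sigma_g(w^t))=\Phi_p(\Sigma_g(\hat w)).
\]
\end{theorem}

\begin{proof}
The face on which $w^{t+1}$ minimizes $f$ contains the segment from $w^t$ to $\tilde w^t$, so $f(w^{t+1})\leq f(w^t)$. Suppose $f(w')<f(w^t)$ for some $w'\in\Omega_\epsilon^+$. The choice of $\tilde w^t$ and Lemma \ref{lemma1} give
\[
\eta(\tilde w^t,w^t)\leq\eta(w',w^t)<0.
\]
The segment then contains a measure better than $w^t$, and so $f(w^{t+1})<f(w^t)$. The same $w'$ serves at all earlier iterations, whence $f(w^1)>\cdots>f(w^{t+1})$. These numbers are the minima of $f$ on $t+1$ different faces, and therefore $t+1\leq3^N$.
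\end{proof}

This completes the proof of Theorem 5 of ZTW. The bound $3^N$ only certifies finiteness and is not offered as an estimate of running time. The count relies on exact minimization in Step 2, as the algorithm prescribes. We add three comments on the scope of the statement.

{\it Stopping.} At an optimal iterate we have $\eta(\tilde w^t,w^t)=0$, so the test $-\eta(\tilde w^t,w^t)\leq vf(w^t)$ is met by iteration $3^N$ for every tolerance $v\geq0$. This is the form of the test in Algorithm 1 of ZTW. The inequality printed in their Algorithm 2 amounts to $-\eta(\tilde w^t,w^t)>-vf(w^t)$, which holds at every iterate when $v>0$, and we read it as a misprint. Since $w^0$ is arbitrary, the theorem also applies to the final stage of their hybrid algorithm.

{\it The rank of $G$.} Suppose $G$ has rank $r<q$. If $p=0$ or $r=0$, then $f$ vanishes on $\Omega_\epsilon^+$ and there is nothing to prove. Otherwise write $G=UG_0$, where $U^TU=I_r$ and $G_0$ has full row rank. Replacing $G$ by $G_0$ multiplies $f$ by a positive constant and leaves the iteration unchanged.

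{\it Singular measures.} One may prefer to define $f$, through the Moore--Penrose inverse, on the convex set of all measures for which the column space of $M(w)$ contains that of $G^T$. On this set $GM^{-1/2}M^{1/2}=G$, so the proof of Lemma \ref{lemma1} holds with Moore--Penrose inverses, and the one-sided derivative $\eta$ exists by convexity. The proof of Theorem \ref{thm:conv} then gives $f(w^t)\leq f(w')$ for all $t\geq3^N$ and $w'\in\Omega_\epsilon^+$, even if some iterates are singular. For a singular solution $\hat w$, take $w'=(1-\alpha)\hat w+\alpha w^0$. We get $\Psi(w^t)\leq(1-\alpha)\Psi(\hat w)+\alpha\Psi(w^0)$, and letting $\alpha\downarrow0$ shows that $w^t$ is again optimal.

The same count handles the update of \citet{yang2026}. Let $d=\nabla f(w^t)$. Their update frees all units with $0<w_i^t<\epsilon$, one unit of weight $0$ with the smallest $d_i$, and one unit of weight $\epsilon$ with the largest $d_i$, whenever such units exist. It then minimizes $f$ over $\Omega_\epsilon$ with the other weights fixed. For the $\Phi_p$ criteria, convergence follows without the growth condition in their Assumption 1.

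\begin{corol}
If $w^0,w^1,\ldots\in\Omega_\epsilon^+$ are generated by this update, then $w^t$ solves (\ref{eqn:problem}) for every $t\geq3^N$.
\end{corol}

\begin{proof}
Again $w^{t+1}$ minimizes $f$ on a face containing $w^t$. If $f(w')<f(w^t)$, Lemma \ref{lemma1} gives $\sum_i(w_i'-w_i^t)d_i<0$. Since $\sum_i(w_i'-w_i^t)=0$, there are units $i,j$ with $w_i^t<\epsilon$, $w_j^t>0$ and $d_i<d_j$. By the rule for freeing units, both can be taken to be free. Moving a little weight from $j$ to $i$ lowers $f$ within the face. Hence $f(w^{t+1})<f(w^t)$, and we count faces as before.
\end{proof}

\section{Examples}\label{sec:example}

The examples below play no part in the proofs. In both, $k=2$, $\epsilon=1/2$ and $M_x=xx^T$.

\subsection{Unbounded curvature}

Take $G=(1,0)$, so that $f(w)$ is the first diagonal entry of $M(w)^{-1}$ for every $p$. Let
\[
x_1=x_2=(1,0)^T,\quad x_3=(0,1)^T,\quad x_4=(2,2)^T,\quad x_5=(2,-1)^T.
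\]
For $0<\delta<1/2$, the measure $w=(1/2,1/2-\delta,\delta,0,0)$ has information matrix $M={\rm diag}(1-\delta,\delta)$, and $f(w)=1/(1-\delta)<2$. Since $\nabla f(w)=-(1-\delta)^{-2}(1,1,0,4,4)$, its SG measure is $\tilde w=(0,0,0,1/2,1/2)$, which is nonsingular. The first column of $B=M(\tilde w)-M$ is $(3+\delta,1)^T$. Thus the second derivative of $f$ at $w$ towards $\tilde w$ is
\[
2GM^{-1}BM^{-1}BM^{-1}G^T=\frac{2}{(1-\delta)^2}\left\{\frac{(3+\delta)^2}{1-\delta}+\frac1\delta\right\}>\frac2\delta.
\]
The curvature along the search directions is therefore unbounded on the level set $\{f\leq2\}$. This does not rule out a constant $K$ for an individual run. It does show that, in the presence of nuisance parameters, $K$ cannot be obtained from a bound on the criterion alone.

\subsection{A measure with no PSG measure}

Take $G=I$, $p=0$, $x_1=x_2=(1,0)^T$ and $x_3=x_4=(0,1)^T$. With $s=w_1+w_2$, we have $f(w)=\{s(1-s)\}^{-1/2}$, and $\Omega_\epsilon^+$ is given by $0<s<1$. At $w^0=(3/8,3/8,1/8,1/8)$, the derivative $\eta(w',w^0)$ is a positive multiple of $w_1'+w_2'-3/4$. Its infimum over $\Omega_\epsilon^+$ is not attained, so no PSG measure exists. The SG measure $(0,0,1/2,1/2)$ is singular, but Theorem \ref{thm:conv} permits it. The resulting face is all of $\Omega_\epsilon$, and $w^1$ attains the optimal value $2$.

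\end{document}
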